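\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\begin{document}

\title{The balanced 2-maxian problem on a tree:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns two obnoxious facilities on a tree whose workloads are to be balanced. Fathali and Zaferanieh stated that this problem is solvable in linear time, and that the two ends of a diameter are optimal. The first statement is proved here from one identity and the triangle inequality. The second is false on a tree with four vertices. The same short proof gives its correct form: one facility can always be placed at an end of a diameter, and both can when the edge separating the two groups of clients lies on that diameter.
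\end{abstract}

\section{Introduction}

An undesirable facility should be far from the clients it serves. When there are two such facilities, one also wants them to share the work evenly. The balanced 2-maxian problem combines these two aims in a weighted sum.

Without balancing, maxian problems on trees are well understood. Zelinka \cite{Z68} located a 1-maxian at a leaf, and Ting \cite{T84} computed one in linear time. Burkard et al.\ \cite{BFK07} proved that the ends of a diameter form a 2-maxian. Nguyen \cite{N15} studied the converse, arguing from the midpoint of the path between the facilities.

Equitable loads were studied by Berman et al.\ \cite{BDTW09}. Fathali and Zaferanieh \cite{FZ18} added this criterion to the 2-maxian problem on a tree. Their main result has two parts, numbered here as in the arXiv version:
\begin{itemize}
\item[(A)] some optimal solution uses the two ends of a diameter (their Theorem 1);
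\item[(B)] an optimal solution and its value can be found in linear time (their Theorem 2).
\end{itemize}
For (A) they move the facilities to leaves, compare two paths case by case, and make an exchange. For (B) they use (A), contract the tree onto a diameter, and derive a difference formula on each side of the point where the loads balance. We know of no other proof.

Statement (A) is false, so it cannot be proved as stated, and the algorithm based on it can miss the optimum. We prove (B) in full, together with the corrected form of (A). Once the tree is rooted at the midpoint of a diameter, a single formula gives the best value for every deleted edge. No comparison of paths, contraction, or balance point is needed.

The ingredients are classical. Edge deletion is used in \cite{BCD00,FZ18}, and Lemma \ref{route} writes the exchange step of \cite{FZ18} as an identity. Lemma \ref{far} is the familiar property of the center of a tree, see Handler \cite{H73}. The recurrence for distance sums is standard, see \cite{G71,RP89}. All of these are proved below.

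Section 2 fixes the model. Section 3 contains the counterexample and the entire proof. Section 4, which that proof does not use, shows in what sense the results cannot be strengthened.

\section{Problem definition}

Let $T=(V,E)$ be a tree with $n\ge2$ vertices, non-negative edge lengths and distance function $d$. A \emph{diameter} is a longest path between two distinct leaves; no path of $T$ is longer. Each vertex $u$ has a weight $w_u\ge0$, a service time $t_u\ge0$ and a load $z_u=w_ut_u$. Write $w(S)$ and $z(S)$ for the totals over $S\subseteq V$, and put
$$W=w(V),\qquad Z=z(V),\qquad D(v)=\sum_{u\in V}w_u\,d(u,v).$$

A \emph{solution} deletes an edge, leaving two subtrees with vertex sets $V_1$ and $V_2$. It then chooses a facility $x_1\in V_2$ to serve $V_1$ and a facility $x_2\in V_1$ to serve $V_2$. Keeping the notation of \cite{FZ18}, let
$$f_2=\sum_{u\in V_1}w_ud(u,x_1)+\sum_{u\in V_2}w_ud(u,x_2),\qquad f_5=|z(V_1)-z(V_2)|.$$
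For a given $\lambda\in[0,1]$, the \emph{balanced 2-maxian problem} asks for a solution maximizing
$$f_{pmax}=\lambda f_2-(1-\lambda)f_5 .$$
Running times count arithmetic operations and comparisons.

This is model (9) of \cite{FZ18}. The convention $x_i\notin V_i$ appears in Section 2 of that paper and in the proofs of its Lemma 2 and Theorem 1, although its Section 4.1 enumerates arbitrary pairs. Dropping the convention does not rescue (A) (Example \ref{star}), and it makes (B) false for algebraic computation trees (Proposition \ref{lower}).

\section{Balanced 2-maxian problem on a tree}

\subsection{The edge deletion method}

The deleted edge determines $f_5$, so for a fixed edge only $f_2$ has to be maximized.

\begin{lem}\label{route}
If $v$ is an end of the deleted edge, then
\begin{equation}\label{id}
f_2=D(v)+w(V_1)\,d(v,x_1)+w(V_2)\,d(v,x_2).
\end{equation}
Hence, for this edge, it is optimal to choose in each subtree a vertex farthest from $v$.
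\end{lem}

\begin{proof}
The path from $u\in V_i$ to $x_i$ uses the deleted edge, so $d(u,x_i)=d(u,v)+d(v,x_i)$. Multiply by $w_u$ and sum over $u$.
\end{proof}

The balancing term can force the deleted edge off the diameter. This is why (A) fails.

\begin{exam}\label{star}
Take a star with center $o$ and leaves $a,b,s$ at distances $3,3,2$ from $o$. Its only diameter joins $a$ and $b$. Let $w_o=w_a=w_b=1$ and $w_s=3$. Fix $0<\lambda<1$, and give all vertices a service time $t$ with $2t(1-\lambda)>3\lambda$. For instance, take $\lambda=0.2$ and $t=1$.

Delete $(o,s)$, serve $\{o,a,b\}$ from $s$, and serve $s$ from $a$. Then $f_2=2+5+5+15=27$ and $f_5=0$, so the value is $27\lambda$.

Now place the facilities in $\{a,b\}$, and allow any partition of the clients, connected or not. The partition into $\{o,a,b\}$ and $\{s\}$ has value $(9+15)\lambda=24\lambda$. Every other partition has $f_5\ge2t$ and $f_2\le3+6+6+15=30$, so its value is at most $30\lambda-2t(1-\lambda)<27\lambda$. Thus the ends of the diameter are not optimal.
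\end{exam}

The proof of (A) in \cite{FZ18} replaces one facility by a vertex of the same subtree that is \emph{at least} as far from the other facility. Such replacements need not reach a diameter. In the example they make no progress from the pair $\{s,a\}$.

\subsection{A linear time method}

Let $P$ be any diameter, with ends $a,b$ and length $2R$, and let $c$ be a vertex of $P$ at distance $R$ from both ends. If there is none, create it by subdividing an edge, with $w_c=z_c=0$. This is harmless: both halves of that edge split the original vertices as the whole edge did, and the facilities chosen below are leaves of the original tree.

Root $T$ at $c$, and let $h_v=d(c,v)$ be the depth of $v$. Put $r_v=b$ if $v$ and $a$ lie in the same component of $T-c$, and $r_v=a$ otherwise. The path from $v$ to $r_v$ then passes through $c$.

\begin{lem}\label{far}
Every vertex $v$ has $h_v\le R$, and $r_v$ is a vertex farthest from $v$, at distance $h_v+R$.
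\end{lem}

\begin{proof}
We have $h_v+R=d(v,r_v)\le2R$, so all depths are at most $R$. Hence $d(v,x)\le h_v+h_x\le h_v+R$ for every vertex $x$.
\end{proof}

For $v\ne c$, let $e_v$ be the edge from $v$ to its parent; every edge is of this form. Let $T_v$ consist of $v$ and its descendants, let $y_v$ be a deepest leaf in $T_v$, and put $W_v=w(T_v)$ and $Z_v=z(T_v)$.

\begin{thm}\label{place}
Among the solutions deleting $e_v$, it is optimal to serve $T_v$ from $r_v\in\{a,b\}$ and the other vertices from the leaf $y_v$. The value of this solution is
\begin{equation}\label{value}
F(v)=\lambda\bigl[D(v)+W_v(h_v+R)+(W-W_v)(h_{y_v}-h_v)\bigr]-(1-\lambda)\,|Z-2Z_v|.
\end{equation}
If $e_v$ lies on $P$, the two facilities can be taken to be $a$ and $b$.
\end{thm}

\begin{proof}
The vertex $r_v$ lies outside $T_v$ and is farthest from $v$ by Lemma \ref{far}. For $x\in T_v$ we have $d(v,x)=h_x-h_v$, which is largest at $y_v$. Lemma \ref{route} now gives both optimality and (\ref{value}). If $e_v$ lies on $P$, then $T_v$ contains the end of $P$ other than $r_v$. That end has the maximum depth $R$, so it can be taken as $y_v$.
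\end{proof}

\begin{thm}\label{linear}
For every $\lambda\in[0,1]$, an optimal solution of the balanced 2-maxian problem on $T$, together with its value, can be computed in $O(n)$ time.
\end{thm}

\begin{proof}
Find a diameter by two traversals \cite{H73}: take a leaf farthest from an arbitrary vertex, and then another leaf farthest from the first. (In the proof of Lemma \ref{far}, applied to any diameter, equality forces the first leaf to have depth $R$. The second is therefore at distance $2R$ from it.)

Root $T$ at $c$. A downward pass gives all $h_v$ and $r_v$, and $D(c)=\sum_uw_uh_u$. An upward pass gives $W_v$, $Z_v$ and $y_v$ from their values at the children of $v$, with $y_v=v$ at a leaf. Moving from a parent $u$ to its child $v$ brings the clients of $T_v$ closer by $d(u,v)$, and takes all others farther by the same amount. So a last downward pass gives
\begin{equation}\label{rec}
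D(v)=D(u)+(W-2W_v)\,d(u,v).
\end{equation}
Each $F(v)$ now takes constant time. Choose $v\neq c$ maximizing $F(v)$, and return the edge $e_v$ with the facilities $r_v$ and $y_v$. This solution is optimal by Theorem \ref{place}.
\end{proof}

\begin{exam}
In Example \ref{star} with $\lambda=0.2$ and $t=1$, we have $c=o$, $R=3$, $D(o)=D(s)=12$ and $D(a)=D(b)=24$. Formula (\ref{value}) gives $F(s)=5.4$ and $F(a)=F(b)=2.8$. The optimum is $5.4$, whereas a search confined to the diameter reaches only $2.8$.
\end{exam}

\section{Sharpness results}

We first determine the trees and the values of $\lambda$ for which (A) is valid. For $\lambda=1$ this recovers the theorem of \cite{BFK07}.

\begin{prop}\label{when}
Fix $T$, its edge lengths and $\lambda\in[0,1]$. Statement (A) holds for all weights and service times if and only if $\lambda=1$ or every edge of $T$ lies on a diameter.
\end{prop}

\begin{proof}
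By Lemma \ref{far}, $f_2\le\sum_uw_u(h_u+R)=D(c)+WR$ for any facilities and any allocation. By (\ref{id}), the facilities $a,b$ attain this bound when an edge of $P$ at $c$ is deleted. This proves (A) for $\lambda=1$. If every edge lies on a diameter, apply Theorem \ref{place} to a diameter through an optimal deleted edge.

Conversely, let $\lambda<1$ and let the edge $e$ lie on no diameter. Give its two ends weight $1$ and service time $t$, and give all other vertices weight $0$. Deleting $e$ yields a non-negative value. Deleting any other edge yields at most $4R\lambda-2t(1-\lambda)$, which is negative for large $t$. Then in every optimal solution the path between the facilities contains $e$, so it is not a diameter.
\end{proof}

Next we show that (B) needs the convention $x_i\notin V_i$. We use the following theorem of Ben-Or \cite{B83}: an algebraic computation tree that decides, for real inputs $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_m$, whether $\xi_i=\eta_j$ for some $i,j$ has depth $\Omega(m\log m)$. The reduction is modeled on the usual one for the diameter of a planar point set \cite{PS85}.

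\begin{prop}\label{lower}
If $x_1$ and $x_2$ may be arbitrary vertices, then solving the problem requires $\Omega(n\log n)$ operations in the algebraic computation tree model, even on stars with $\lambda=\frac12$.
\end{prop}

\begin{proof}
Put $\varepsilon=1/(10m)$. After an affine rescaling, all $\xi_i$ and $\eta_j$ lie in $(0,\varepsilon)$. Form a star with center $o$, leaves $\alpha_i$ at distance $\ell_i=1-\xi_i$ from $o$, and leaves $\beta_j$ at distance $0$. Let $L=\max_i\ell_i$. Define the weights of the leaves by
$$(1-2w_{\alpha_i})\,\ell_i=1-2\varepsilon-\xi_i^2/2,\qquad w_{\beta_j}=\eta_j .$$
They all lie in $(0,2\varepsilon)$, so we can choose $w_o>0$ with $W=1$. Choose the service times so that
$$z_{\alpha_i}=0,\qquad 2z_{\beta_j}=2+\eta_j(1-L)-\eta_j^2/2,\qquad z_o=\sum_jz_{\beta_j}.$$
Put $K=D(o)+3-2\varepsilon-Z$. All this takes $O(m)$ operations.

Deleting $(o,\alpha_i)$ gives $f_2-f_5\le2-Z<K$. Suppose instead that $(o,\beta_j)$ is deleted. Then $f_5=Z-2z_{\beta_j}$, and the best contribution of $\beta_j$ to $f_2$ is $\eta_jL$. The other clients contribute $D(o)$ if served from $o$ or from some $\beta_k$. If served from $\alpha_i$, they contribute the larger amount $D(o)+(1-2w_{\alpha_i}-\eta_j)\ell_i$. Substituting, the best value of $f_2-f_5$ for this edge is
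$$K-\tfrac12\min_i(\xi_i-\eta_j)^2 .$$
So the optimal value is $K/2$ exactly when $\xi_i=\eta_j$ for some $i,j$. Since $n=2m+1$ and a given solution can be evaluated in $O(n)$ operations, Ben-Or's bound applies.
\end{proof}

\section{Summary and conclusion}

In the balanced 2-maxian problem every client crosses the deleted edge, so the facilities should be as far from that edge as possible. Rooting the tree at the midpoint of a diameter identifies both facilities for all edges at once, and formula (\ref{value}) then gives the linear time bound stated in \cite{FZ18}. One facility can always be placed at an end of a prescribed diameter. For $\lambda<1$, the two ends of a diameter are guaranteed to be optimal only on trees in which every edge lies on a diameter.

\end{document}
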